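# A Sharp Threshold for Side-Channel Resistant Data Sanitisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Privacy Funnel, one publishes as much as possible about a record $X$ while hiding a correlated secret that takes $c$ values. Without side channels, perfect privacy costs at most $\ln c$ nats, however large the record is. We determine what happens when an attacker may also know any one of $N$ given functions of the record. There is a sharp threshold at the privacy level $\varepsilon^*=\ln((N-1)(c-1))$, under both Local Differential Privacy (LDP) and Local Information Privacy (LIP). Above it, an explicit protocol loses a bounded amount of information for every distribution, and under LDP we find the exact worst-case loss. Below it, the loss is unbounded. Under LDP the total utility can then collapse to a constant, and approximating the optimal utility within any additive constant is NP-hard under randomised reductions. For Side-channel Resistant LIP with $m$ attributes, the threshold is $\ln(c-1)$ when $m=2$ and $\ln(2^m(c-1))-O((3/4)^m)$ in general.

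## I. Introduction

An aggregator holds a record $X$ for each user and wants to publish a sanitised version $Y$. The record is correlated with a secret $S$, and the joint distribution is known. The Privacy Funnel [2] asks for the largest utility $\mathrm I(X;Y)$ under a bound on the leakage about $S$. Equivalently, it asks for the smallest *loss* $\mathrm H(X|Y)$.

Lopuhaä-Zwakenberg, Tong and Škorić [1] study this question with LDP and LIP as worst-case leakage measures. They observe that these guarantees can fail once an attacker learns part of the record. Height, for example, says little about obesity until it is combined with weight. They therefore define Side-channel Resistant LIP (SRLIP), which requires privacy conditionally on every subset of the attributes. Their experiments show a substantial cost in utility. This raises the following problem.

**Problem 1.** *How much information must be withheld to protect $S$ against attackers with side channels? When is this amount bounded independently of the size of the record, and when can it be approximated efficiently?*

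Two obstacles stand in the way of an answer:

1. Every value of a side channel adds privacy constraints. The dimension argument that bounds the loss by $\ln c$ without side channels [3] therefore gives a bound that grows with the alphabet.
2. Protecting the attributes one at a time does not work. This is the approach of [1], but the composition theorem behind it fails (Remark 1).

### A. New contributions

We consider $N$ side channels, each an arbitrary function of $X$, and require privacy conditionally on each of them.

**Theorem 1** (Theorems 2–7 paraphrased). *Let $N,c\ge2$ and $\varepsilon^*=\ln((N-1)(c-1))$.*

1. *If $\varepsilon>\varepsilon^*$, the optimal loss under $\varepsilon$-LDP and $\varepsilon$-LIP is at most the explicit number $F(N,c,\varepsilon)$ of (1), for all alphabets and distributions. Under LDP this is exactly the worst-case loss.*
2. *If $\varepsilon<\varepsilon^*$, the worst-case loss is infinite under both metrics. Under LDP, there are instances with arbitrarily large $\mathrm H(X)$ on which every protocol has utility $O(1)$.*
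3. *If $\varepsilon<\varepsilon^*$, the optimal LDP utility cannot be approximated in polynomial time within any additive constant, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*
4. *For SRLIP with $m\ge2$ attributes, the threshold $\varepsilon_m^*$ for bounded loss satisfies*
$$(c-1)\left(2^m-\tfrac43(\tfrac32)^m\right)\le \mathrm e^{\varepsilon_m^*}\le(c-1)(2^m-3).$$

By part 1, $\mathrm H(X)$ approximates the optimal utility within a constant above the threshold. For LDP, the information-theoretic and computational transitions thus occur at the same point.

The upper bounds come from a new protocol, *Tree Reporting*. It places the true record at a random location in a tree and fills the other locations with decoys. It does not need access to $S$. All our lower bounds hold even for protocols that see $S$, because $S$ is a function of $X$ in the instances we construct.

### B. Related work

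SRLIP appears in [4] and its extended version [1]. Conditional guarantees of this kind belong to the Pufferfish framework [5], where composition is known to be delicate [9]. Later work on LIP gives heuristics [6] and small-$\varepsilon$ approximations [7] for the problem without side channels. Perfect sample privacy [8] also imposes several constraints at once, but these ask for independence from each attribute, rather than privacy of a secret given that attribute. We know of no earlier alphabet-independent bound for two or more side channels.

Tree Reporting uses the sparse perfectly private protocols of Rassouli and Gündüz [3] as building blocks. Drawing decoys from the known distribution is the idea behind Conditional Reporting [1]. Our weights are analogues on a tree of staircase mechanisms [14] and subset mechanisms [15].

For privacy on a fixed graph or metric space, the relation between utility and geometry is studied in [10]–[12]. The closest in spirit is [12], which expresses the trade-off through the growth of packing numbers. In our setting the constraints compare averages over an arbitrary distribution, so no graph is given and the protocol has to create one. Our LIP lower bound is a packing argument in the sense of [13]. A different phase transition on trees, for inference from correlated users, appears in [16].

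Bruno and Vaccaro [17] prove that the Privacy Funnel with mutual information leakage is NP-hard to approximate within an inverse-polynomial error. Our reduction starts from the colouring game used in [18], together with parallel repetition [19].

## II. Mathematical Setting

An *instance* consists of a distribution $\mathrm p_{S,X}$ on a finite set $\mathcal S\times\mathcal X$ and $N$ functions $Z_1,\dots,Z_N$ of $X$. We write $a=\#\mathcal X$ and $c=\#\mathcal S$, and we assume $N,c\ge2$ and $\mathrm p_x>0$ for all $x$. A *protocol* is a channel $Q$ from $\mathcal X$ to a finite set. Its output $Y$ is independent of $S$ given $X$. Logarithms are natural.

**Definition 1.** A protocol satisfies *$\varepsilon$-LDP* on an instance if, for all $i,z,y,s,s'$,
$$\mathbb P(y\mid Z_i=z,S=s)\le \mathrm e^\varepsilon\,\mathbb P(y\mid Z_i=z,S=s').$$
It satisfies *$\varepsilon$-LIP* if, for all $i,z,y,s$,
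$$\mathrm e^{-\varepsilon}\,\mathbb P(y\mid Z_i=z)\le\mathbb P(y\mid Z_i=z,S=s)\le \mathrm e^\varepsilon\,\mathbb P(y\mid Z_i=z).$$
Only conditioning events of positive probability are considered.

Averaging over the secret shows that $\varepsilon$-LDP implies $\varepsilon$-LIP, which in turn implies $2\varepsilon$-LDP. Both notions are preserved by post-processing.

The *optimal loss* of an instance is the infimum of $\mathrm H(X|Y)$ over the private protocols. We write $L_{\rm LDP}(N,c,\varepsilon)$ and $L_{\rm LIP}(N,c,\varepsilon)$ for its supremum over all instances. Throughout,
$$B=(N-1)(c-1),\qquad \varepsilon^*=\ln B,\qquad t=\mathrm e^{-\varepsilon}.$$

**Lemma 1** (See [3]). *For every pair $(S,U)$ of finite random variables, there is a channel from $U$ to some $U'$ such that $U'$ is independent of $S$ and every posterior $\mathrm p_{U|u'}$ has at most $c$ nonzero entries. It can be found in polynomial time.*

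*Proof.* The polytope $\{v\ge0:\sum_uv_u\mathrm p_{s|u}=\mathrm p_s\text{ for all }s\}$ consists of probability vectors and contains $\mathrm p_U$. Its vertices have at most $c$ nonzero entries. Write $\mathrm p_U$ as a convex combination of vertices by the constructive Carathéodory theorem, and take these vertices as the posteriors. ∎

Our protocol and the LDP lower bounds use one family of graphs. A *lift* is a bipartite incidence graph of *slots* and *blocks* with the following structure:

- Each slot has a *position* in $\{1,\dots,c\}$, and each block has a *type* in $\{1,\dots,N\}$.
- Each slot lies in exactly one block of each type.
- Each block contains exactly one slot of each position.

These are the covering graphs of $K_{c,N}$. An *$n$-lift* has $n$ slots of each position and is specified by $cN$ perfect matchings. The universal cover $T$ is an infinite tree. Finite lifts of arbitrarily large girth exist, because free groups are residually finite.

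Two slots are *neighbours* if they share a block, and $d$ denotes the resulting distance. For a set $A$ of slots, let $A^+$ consist of $A$ and its neighbours. Let $G_1(A)$ be the subgraph induced by $A$ and the blocks meeting $A$. Let $G_2(A)$ be the subgraph induced by the same blocks and $A^+$. Each has at most $(c+1)N\#A$ vertices.

**Lemma 2.** *Let $A$ be finite and nonempty.*

1. *If $G_1(A)$ and $G_2(A)$ are forests, then $\#A^+\ge B\#A+c$, with equality if they are trees.*
2. *If both have at most $1+\delta$ times as many edges as vertices, where $0<\delta<1$, then*
$$\#A^+\ge\left(\tfrac N{1+\delta}-1\right)\left(\tfrac c{1+\delta}-1\right)\#A.$$

*Proof.* Let $\beta$ blocks meet $A$. Then $G_1(A)$ has $\#A+\beta$ vertices and $N\#A$ edges, while $G_2(A)$ has $\#A^++\beta$ vertices and $c\beta$ edges. For forests this gives $\beta\ge(N-1)\#A+1$ and $\#A^+\ge(c-1)\beta+1$, with equality for trees. Part 2 follows from the same counts. ∎

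## III. An Explicit Protocol

Assume $\varepsilon>\varepsilon^*$, that is, $Bt<1$. The protocol needs a rule for drawing decoys and a distribution for the location of the true record.

*Decoys.* Fix a side channel $Z_i$. On input $X$, run the channel that Lemma 1 gives for the conditional distribution of $(S,X)$ given the value of $Z_i$. Write the support of the resulting posterior as a tuple of length $c$, repeating entries if necessary. Mark a coordinate that holds $X$, and permute the coordinates uniformly at random. This gives a tuple $K\in\mathcal X^c$ and a marked position $j^*$ such that:

- (a) $K_{j^*}=X$;
- (b) $j^*$ is uniform and independent of $(S,X)$;
- (c) $K$ is independent of $S$ given $Z_i$.

Define $M_i(\kappa\mid x,j)=\mathbb P(K=\kappa\mid X=x,j^*=j)$.

*Location.* Fix a connected set of $k\ge1$ slots of $T$, called the *core*, and put $h_k=k(B-1)+c$. Applying Lemma 2 repeatedly shows that $h_kB^{r-1}$ slots lie at distance $r\ge1$ from the core. Let $\pi_k$ give probability $t^r/\Gamma_k$ to each slot at distance $r\ge0$, where
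$$\Gamma_k=k+\frac{h_kt}{1-Bt}.$$
We define
$$F(N,c,\varepsilon)=\min_{k\ge1}\mathrm H(\pi_k)=\min_{k\ge1}\left(\ln\Gamma_k+\frac{\varepsilon h_kt}{(1-Bt)^2\,\Gamma_k}\right).\tag{1}$$
The minimum exists because $\mathrm H(\pi_k)\ge\ln k$.

> **Algorithm 1: Tree Reporting**
>
> **Input:** a record $x$; integers $k\ge1$ and $R\ge0$.
>
> 1. Draw a slot $V\sim\pi_k$ and write $x$ in it.
> 2. Fill $T$ outwards from $V$. When a block of type $i$ is entered through a slot of position $j$ holding $x'$, fill it with an independent draw from $M_i(\cdot\mid x',j)$.
> 3. Publish the contents of the slots within distance $R$ of the core.

Property (a) makes step 2 consistent. Only the published slots and the path to $V$ need to be generated.

**Theorem 2.** *If $\varepsilon>\varepsilon^*$, then Tree Reporting satisfies $\varepsilon$-LDP on every instance, and*
$$\mathrm H(X|Y)\le \mathrm H(\pi_k)+(Bt)^R\,\mathrm H(X).$$
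*Consequently $L_{\rm LIP}\le L_{\rm LDP}\le F$.*

*Proof.* Fix $i$ and a block $b$ of type $i$, with slots $b_1,\dots,b_c$. Let $G_b(y|\kappa)$ be the probability of output $y$ when $b$ is filled with $\kappa$ and the filling continues outwards from $b$.

Suppose $V=b_j$. We may fill $b$ first. Since $T$ is a tree, every other block is then entered through its slot nearest to $b$, whatever $j$ is. Given the contents $\kappa$ of $b$, the output therefore has law $G_b(\cdot|\kappa)$.

The blocks of type $i$ partition the slots. By (b),
$$\mathbb P(y\mid Z_i=z,S=s)=\sum_{b\text{ of type }i}\ \sum_\kappa G_b(y|\kappa)\sum_{j=1}^c\pi_k(b_j)\,\mathbb P(K=\kappa\mid j^*=j,z,s).$$
Put $m_b=\max_j\pi_k(b_j)$. The slots of $b$ are neighbours, so $t\,m_b\le\pi_k(b_j)\le m_b$. By (b) and (c),
$$\sum_j\mathbb P(K=\kappa\mid j^*=j,z,s)=c\,\mathbb P(K=\kappa\mid z).$$
Hence $\mathbb P(y\mid z,s)$ lies between $t\Theta$ and $\Theta$, where
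$$\Theta=c\sum_bm_b\sum_\kappa G_b(y|\kappa)\,\mathbb P(K=\kappa\mid z)$$
does not depend on $s$. This proves $\varepsilon$-LDP.

For the loss, we have $\mathrm H(X|Y)\le\mathrm H(V)+\mathrm H(X|Y,V)$. If $V$ is a published slot, then $(Y,V)$ determines $X$. The opposite event is independent of $X$ and has probability
$$\frac{h_kt\,(Bt)^R}{(1-Bt)\Gamma_k}\le(Bt)^R.$$
This proves the bound. The last claim follows by letting $R\to\infty$. ∎

For fixed $N,c,\varepsilon$, taking $R=O(\log\log a)$ makes the second term smaller than any given constant. After polynomial preprocessing, each user's output is then a list of $(\log a)^{O(1)}$ records.

## IV. The Exact Loss for $\varepsilon$-LDP

A finite lift defines an instance: $X$ is a uniform slot, $S$ is its position, and $Z_i$ is its block of type $i$. Here $(Z_i,S)$ determines $X$, so $\varepsilon$-LDP says exactly that
$$Q(y|x')\ge t\,Q(y|x)\quad\text{for all }y\text{ and all neighbours }x,x'.\tag{2}$$
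On lifts of large girth, this leads to the following extremal problem.

**Lemma 3.** *Let $g_1\ge g_2\ge\cdots$ be a probability vector with $g_{Bi+c}\ge t\,g_i$ for all $i\ge1$. Then $Bt<1$ and $\mathrm H(g)\ge F(N,c,\varepsilon)$.*

The proof is in Appendix A.

**Theorem 3.** *If $\varepsilon>\varepsilon^*$, then $L_{\rm LDP}(N,c,\varepsilon)=F(N,c,\varepsilon)$. If $\varepsilon\le\varepsilon^*$, then $L_{\rm LDP}(N,c,\varepsilon)=\infty$.*

*Proof.* Suppose $L_{\rm LDP}<h<\infty$. For each $M$, take a finite lift of girth greater than $(c+1)NM$. Some $\varepsilon$-LDP protocol on this lift has a posterior of entropy less than $h$. Sort this posterior in decreasing order and pad it with zeros, obtaining $g^{(M)}$.

Let $A$ consist of the $i\le M$ most likely slots. By (2), each slot of $A^+$ has posterior probability at least $t\,g_i^{(M)}$. Lemma 2 gives $g^{(M)}_{Bi+c}\ge t\,g^{(M)}_i$.

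Since $g_i^{(M)}\le1/i$, we have $\sum_ig_i^{(M)}\ln i<h$. The sequence $g^{(M)}$ is therefore tight, and a subsequence converges pointwise to a probability vector $g$. This vector satisfies the hypothesis of Lemma 3, and $\mathrm H(g)\le h$ by Fatou's lemma. Thus $\varepsilon>\varepsilon^*$ and $h\ge F$. Theorem 2 gives the matching upper bound. ∎

## V. The Threshold for $\varepsilon$-LIP

LIP is weaker than LDP, so its threshold could be lower. We rule this out with instances in which one record dominates each relevant conditional distribution. The next lemma is stated so that it also applies to SRLIP. A *class* is a set of records of the form $\{Z_i=z\}$.

**Lemma 4.** *Let the records be the nodes of a rooted tree with $n$ leaves, all at depth $R+1$, and let the secret be a function of the record. Suppose that the internal nodes are totally ordered, and that the following conditions hold.*

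1. *For each internal node $w'$ with parent $w$, there is a class without leaves in which $w$ is the first node and $w'$ is the first node having the secret of $w'$.*
2. *Each leaf and its parent have different secrets and together form a class.*

*Then there is a distribution on the records for which every $\varepsilon$-LIP protocol satisfies*
$$\mathrm H(X|Y)\ge\tfrac12\big(\ln n-\varepsilon(R+1)-\ln3\big).$$

*Proof.* Give each leaf weight $1$ and the $k$-th internal node weight $\delta^k$, and normalise. In any set of internal nodes, the first one carries at least a fraction $1-\delta$ of the weight. Write $Q_w=Q(\cdot|w)$.

For the class in condition 1, the upper LIP bound gives
$$(1-\delta)Q_{w'}\le \mathrm e^\varepsilon\,\mathbb P(\cdot\mid\text{class})\le\mathrm e^\varepsilon(Q_w+\xi),$$
where $\xi$ is a nonnegative vector of total mass at most $\delta$. For a leaf $v$ with parent $w$, the lower LIP bound gives $Q_w\ge\frac12\mathrm e^{-\varepsilon}Q_v$. Chaining these inequalities yields
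$$Q_v\le2\mathrm e^{\varepsilon(R+1)}Q_{\rm root}+\xi_v.$$
Here $\xi_v\ge0$ has mass $O(\delta)$, with a constant depending only on $R$ and $\varepsilon$. For small enough $\delta$, every $\varepsilon$-LIP protocol therefore satisfies
$$\sum_y\max_{v\text{ a leaf}}Q(y|v)\le3\mathrm e^{\varepsilon(R+1)}.$$

Conditionally on $X$ being a leaf, the logarithm of this sum bounds $\mathrm I(X;Y)$. Indeed, it bounds the divergence of each $Q_v$ from the distribution proportional to $\max_vQ(\cdot|v)$. Under the same conditioning, $X$ is uniform on $n$ values. For small $\delta$ the leaves have probability at least $\frac12$, and the claim follows. ∎

**Theorem 4.** *$L_{\rm LIP}(N,c,\varepsilon)$ is finite for $\varepsilon>\varepsilon^*$ and infinite for $\varepsilon<\varepsilon^*$.*

*Proof.* Finiteness is part of Theorem 2. For the converse, we build a tree whose nodes have a type in $\{1,\dots,N\}$ and a secret.

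The root is arbitrary. A node at depth less than $R$ has one child for each pair of a type and a secret that both differ from its own. A node at depth $R$ has a single child, with a different type and secret. The classes of $Z_i$ consist of a node together with its children of type $i$; all remaining nodes form singleton classes.

Order the internal nodes by depth, breaking ties arbitrarily. Lemma 4 applies with $n=B^R$, and its bound tends to infinity with $R$ if $\varepsilon<\ln B$. ∎

## VI. Optimizing $Q$ Below the Threshold

In this section $0\le\varepsilon<\varepsilon^*$, so $B\ge2$. Fix $\varepsilon'$ and $\lambda$ with $\varepsilon<\varepsilon'<\ln\lambda<\ln B$.

**Lemma 5.** *There is an $\eta>0$ such that, for every $n$, a uniformly random $n$-lift has the following property with probability at least $0.9$: every set $A$ containing at most a fraction $\eta$ of the slots satisfies $\#A^+\ge\lambda\#A$.*

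The proof, a standard first-moment calculation, is in Appendix A. We call such a lift *expanding*, and we write $\ln_+=\max(\ln,0)$.

**Lemma 6.** *Let $C_0\ge1$. Let $g\ge0$ be a function with mean $1$ on the slots of an expanding lift, and suppose that*
$$g(w)\le C_0\,\mathrm e^{\varepsilon'd(w,w')}g(w')$$
*whenever $d(w,w')<\infty$. Then the mean of $g\ln_+g$ is bounded by a constant depending only on $C_0,\varepsilon',\lambda,\eta$.*

*Proof.* Let $u\ge C_0/\eta$ and $A=\{g>u\}$. Let $r\ge0$ be the largest integer with $C_0\mathrm e^{\varepsilon'r}\le\eta u$. Every slot within distance $r$ of $A$ has $g>1/\eta$, so these slots make up at most a fraction $\eta$ of all slots. Applying expansion $r$ times shows that the fraction of slots in $A$ is at most
$$\eta\lambda^{-r}\le\eta\lambda\,(\eta u/C_0)^{-\rho},\qquad\rho=\frac{\ln\lambda}{\varepsilon'}>1.$$
Integrating this tail bound against $(1+\ln u)\,\mathrm du$ proves the lemma. ∎

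**Theorem 5.** *If $\varepsilon<\varepsilon^*$, there is a constant $C=C(N,c,\varepsilon)$ such that, for every $n$, some instance has $\mathrm H(X)=\ln(cn)$ and $\mathrm I(X;Y)\le C$ for all $\varepsilon$-LDP protocols.*

*Proof.* Take the instance of an expanding $n$-lift. By (2), Lemma 6 applies to $g_y=Q(y|\cdot)/\mathrm p_y$ with $C_0=1$. Finally, $\mathrm I(X;Y)=\sum_y\mathrm p_y\,\mathbb E[g_y(X)\ln g_y(X)]$. ∎

On these instances any single side channel can be handled with perfect privacy at a cost of $\ln c$, by publishing $Z_i$. The collapse comes entirely from not knowing which side channel the attacker has.

The same lifts can force a protocol to treat distant records alike. This lets us encode a constraint satisfaction problem.

**Theorem 6.** *Fix $N,c$, a privacy level $0\le\varepsilon<\varepsilon^*$, and any constant $C_1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomised polynomial-time algorithm approximates the optimal $\varepsilon$-LDP utility of instances with rational probabilities within additive error $C_1$. The same holds for $\varepsilon$-LIP if $\varepsilon<\varepsilon^*/2$.*

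The proof is in Appendix A.

## VII. Multiple Attributes

Let $X=(X^1,\dots,X^m)$ with $m\ge2$, and let $\mathcal X$ be its support. In our terms, $\varepsilon$-SRLIP [1, Definition 3] is $\varepsilon$-LIP for the side channels $X^J=(X^j)_{j\in J}$, where $J$ ranges over all subsets of $\{1,\dots,m\}$. We define $\varepsilon$-SRLDP in the same way.

**Remark 1.** Theorem 4 of [1] states that a product of protocols $Q^j$, each acting on one attribute, satisfies $\sum_j\varepsilon^j$-SRLIP if each $Q^j$ satisfies $\varepsilon^j$-LIP given any set of the other attributes. This fails as stated.

Let $U_1,U_2$ be independent uniform bits and $X^1=X^2=(U_1,U_2)$. Let $S$ be $U_1\oplus U_2$, flipped with probability $\delta\in(0,\frac12)$, and let $Q^j$ output $U_j$. Each output is independent of $S$, and it is constant given the other attribute. The hypothesis thus holds with $\varepsilon^1=\varepsilon^2=0$. However, the joint output has $\mathbb P(y|s)/\mathbb P(y)=2\delta$ for some $y$ and $s$, and this ratio can be arbitrarily small.

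Tree Reporting supplies a valid construction. The side channels are now nested, so the lower bound needs a new tree.

**Theorem 7.** *Let $\mu_m=2^m-\frac43(\frac32)^m$. The following hold for both SRLIP and SRLDP.*

1. *If $\mathrm e^\varepsilon>(c-1)(2^m-3)$, then every distribution has optimal loss at most $F(2^m-2,c,\varepsilon)+\ln c$.*
2. *If $\mathrm e^\varepsilon<(c-1)\mu_m$, then the optimal loss is unbounded over all distributions.*

*Proof.* For part 1, apply Theorem 2 to the $2^m-2$ nonempty proper subsets $J$, obtaining $Y$. Then apply Lemma 1 to $(S,Y)$, obtaining $Y'$. Post-processing preserves the LDP constraints for these subsets. The constraint for $J=\varnothing$ holds because $Y'$ is independent of $S$. The constraint for the full set holds because $Y'$ is independent of $S$ given $X$. Finally,
$$\mathrm H(X|Y')\le\mathrm H(X|Y)+\mathrm H(Y|Y')\le\mathrm H(X|Y)+\ln c.$$

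For part 2, it suffices to treat SRLIP. We build a tree of records in which each node $w$ has a secret and a type $J(w)\subsetneq\{1,\dots,m\}$. A node copies the attributes in its type from its parent, and receives new symbols, used nowhere before, for all other attributes.

- The root has type $\varnothing$ and an arbitrary secret.
- A node $w$ at depth less than $R$ has one child for each proper subset $J\not\subseteq J(w)$ and each secret other than its own.
- A node $w$ at depth $R$ has a single child, with a different secret and type $\{j\}$ for some $j\notin J(w)$.

Order the internal nodes by depth, then by the size of their type, and then arbitrarily.

Let $w'$ be an internal child of $w$ with type $J$, and consider the class of records that agree with $w$ on $J$. Since $J\not\subseteq J(w)$, these records contain a symbol created at $w$. They therefore lie in the subtree of $w$, and $w$ comes first. The class has no leaves, since leaves only carry symbols created at depth at least $R$. The children of $w$ in the class are those whose type contains $J$, so $w'$ is the first node with its secret. This is condition 1 of Lemma 4. Condition 2 holds because a leaf and its parent share a symbol that occurs nowhere else.

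It remains to count the leaves. Put $\varphi(J)=1-2^{\#J-m}$, which vanishes on the full set. If $\ell=m-\#J\ge1$, then
$$\sum_{J'\not\subseteq J}\varphi(J')=2^m(1-2^{-\ell})-(\tfrac32)^m(1-3^{-\ell})\ge\mu_m\,\varphi(J),$$
because $1-3^{-\ell}\le\frac43(1-2^{-\ell})$. Up to depth $R$, the sum of $\varphi$ over a level thus grows by a factor of at least $(c-1)\mu_m$ per level. Hence $n\ge\frac12((c-1)\mu_m)^R$, and the bound of Lemma 4 tends to infinity with $R$. ∎

Since $\mu_2=1$, the two bounds coincide for $m=2$, and the threshold is exactly $\ln(c-1)$. For example, evaluating (1) gives $F(2,2,1)\approx1.623$. With two attributes and a binary secret, $1$-SRLIP therefore never costs more than $2.32$ nats, whatever the alphabets and the distribution. With a four-valued secret, the cost of $1$-SRLIP is unbounded.

## VIII. Conclusions and future work

Resistance to $N$ side channels has a bounded cost when $\mathrm e^\varepsilon$ exceeds $(N-1)(c-1)$, and an unbounded cost when it is smaller. Under LDP, Tree Reporting approaches the exact worst-case loss, and the same threshold separates efficient approximation from hardness. For SRLIP, a guarantee that holds for all distributions needs $\varepsilon$ to grow by about $\ln2$ per attribute.

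Several questions remain open. First, for LIP we have located the threshold, but we have not found the exact loss above it or proved hardness for $\varepsilon^*/2\le\varepsilon<\varepsilon^*$. Second, for $m\ge3$ our bounds on the SRLIP threshold differ by $O((3/4)^m)$. Third, our lower bounds concern the worst distribution. It would be useful to identify natural families of distributions on which the loss stays bounded for small $\varepsilon$.

## Appendix A: Proofs

### Proof of Lemma 3

Let $i_0=1$ and $i_{r+1}=Bi_r+c$. There are $(B-1+c)B^r$ indices in $(i_r,i_{r+1}]$, and each corresponding entry is at least $t^{r+1}g_1$. All entries are therefore positive, and summability forces $Bt<1$. In particular $\varepsilon>0$.

Call a nonzero, nonnegative, summable vector *good* if its normalisation has entropy at least $F$. By concavity of entropy, a summable mixture of good vectors is good. We show that $g$ is good in two steps.

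*Reduction to staircases.* Draw $\theta$ uniformly from $[0,1)$, and round every entry of $g$ up to the grid $\{t^{\theta+r}:r\in\mathbb Z\}$. Rounding is monotone and commutes with multiplication by $t$, so it preserves the ordering and the inequalities $g_{Bi+c}\ge t\,g_i$. The expected rounded vector is $g\int_0^1\mathrm e^{\varepsilon\theta}\mathrm d\theta$, a multiple of $g$. After rescaling, it thus suffices to treat summable vectors with $g_1=1$ and all entries in $\{1,t,t^2,\dots\}$.

*Decomposing a staircase.* Let $n_r$ be the number of entries that are at least $t^r$. Put $u_0=n_0\ge1$, and put $u_r=n_r-Bn_{r-1}-c$ for $r\ge1$. The hypothesis gives $u_r\ge0$. With $n_{-1}=0$, the multiplicities of the values $t^r$ have the formal generating function
$$\sum_{r\ge0}(n_r-n_{r-1})\xi^r=\Big(\sum_{r\ge0}u_r\xi^r\Big)\alpha(\xi)+\beta(\xi),$$
where
$$\alpha(\xi)=1+\frac{(B-1)\xi}{1-B\xi},\qquad\beta(\xi)=\frac{c\,\xi}{1-B\xi}.$$
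Both series have nonnegative integer coefficients. Identify each with the vector in which $t^r$ occurs as often as its $r$-th coefficient. The identity then splits the coordinates of $g$ into one copy of $\beta$ and, for each $r$, exactly $u_r$ copies of $t^r\alpha$.

Independently replace each copy of $t^r\alpha$ by $\alpha$ with probability $t^r$, and by zeros otherwise. The expectation of the resulting vector is $g$. The number $k$ of surviving copies is at least $u_0\ge1$, and it is almost surely finite because $\sum_ru_rt^r\le\sum_ig_i$. The nonzero entries of the result have multiplicities
$$k\alpha(\xi)+\beta(\xi)=k+\frac{h_k\xi}{1-B\xi}.$$
Its normalisation is therefore a rearrangement of $\pi_k$, which is good by (1). ∎

### Proof of Lemma 5

Choose $\delta\in(0,1)$ so that the factor in part 2 of Lemma 2 is at least $\lambda$. Let $1\le\nu\le n/4$ and $\ell=\lceil(1+\delta)\nu\rceil\le2\nu$. Any $\ell$ prescribed edges are all present with probability at most $(2/n)^\ell$. The expected number of subgraphs with $\nu$ vertices and $\ell$ edges is thus at most
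$$\binom{(c+N)n}{\nu}\binom{\nu^2}{\ell}\Big(\frac2n\Big)^\ell\le\Big(\frac{\mathrm e(c+N)n}\nu\Big)^\nu\Big(\frac{2\mathrm e\nu}n\Big)^\ell\le\Big(4\mathrm e^3(c+N)\big(\tfrac\nu n\big)^\delta\Big)^\nu.$$
Choose $\eta_0\in(0,\frac14]$ with $4\mathrm e^3(c+N)\eta_0^\delta\le\frac1{11}$. The sum over $\nu\le\eta_0n$ is then at most $0.1$. So with probability at least $0.9$, every subgraph on $\nu\le\eta_0n$ vertices has at most $(1+\delta)\nu$ edges. Lemma 2 gives the claim with $\eta=\eta_0/(c(c+1)N)$. ∎

### Proof of Theorem 6

Since $\mathrm H(X)$ can be computed to any fixed accuracy, it suffices to prove hardness for the optimal loss.

*The game.* There is a $\psi<1$ for which it is NP-hard to distinguish 3-colourable 5-regular graphs from those in which every 3-colouring properly colours at most a fraction $\psi$ of the edges [18].

Given such a graph and an integer $r$, let $\Omega$ be the set of $r$-tuples of pairs (edge, endpoint of that edge). For uniform $\omega\in\Omega$, one prover receives the edges $q_1(\omega)$ and assigns distinct colours to the two ends of each. Its answer lies in a set $\Sigma_1$ of size $6^r$. The other prover receives the endpoints $q_2(\omega)$ and colours them. Its answer lies in a set $\Sigma_2$ of size $3^r$. They win if the second answer is the restriction $f_{2,\omega}$ of the first. For graphs of the second kind, parallel repetition [19] bounds the winning probability by $\mathrm e^{-\gamma r}$, with an absolute constant $\gamma>0$.

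To unify notation, let $f_{1,\omega}$ be the identity on $\Sigma_1$, let $q_0$ be constant, and let $f_{0,\omega}$ map $\Sigma_1$ to a one-point set $\Sigma_0$. Each $f_{\tau,\omega}$ maps the uniform distribution on $\Sigma_1$ to the uniform distribution on $\Sigma_\tau$. All nonempty fibres of $q_\tau$ have the same size $n_\tau$, namely $\#\Omega$, $2^r$ and $5^r$ for $\tau=0,1,2$.

*Junctions.* Fix a finite subtree of $T$ with six leaves, called *terminals*, all of which are slots of position $1$. For each $\tau\in\{0,1,2\}$, it has a left terminal attached by a block of type $2$ and a right terminal attached by a block of type $1$. Such a subtree exists because $B\ge2$: the tree $T$ then has six disjoint infinite branches, and each contains a slot of position $1$ that is entered through a block of any prescribed type.

Let $\Delta$ be the diameter of this subtree. For each $\omega\in\Omega$, take a copy of it, called *junction $\omega$*, and fix one of its slots $w_\omega$.

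*Clouds.* Choose an integer $M\ge1$ with $\varepsilon(1+2\Delta/M)\le\varepsilon'$. Let $M_0$ be the number of slots in a ball of radius $M$ in $T$; this also bounds the size of such a ball in any lift. For each $\tau$, draw a random $(M_0n_\tau)$-lift. With probability at least $0.7$, all three are expanding, which we assume from now on. In each, greedily choose $n_\tau$ slots of position $1$ at pairwise distance greater than $M$, and call them *ports*.

For each $\tau$ and each value $q$ of $q_\tau$, take a copy of the $\tau$-th lift, called *cloud $(\tau,q)$*. Index its ports by the $\omega$ with $q_\tau(\omega)=q$. Replace port $\omega$ by the two $\tau$-terminals of junction $\omega$: the left one takes its place in its block of type $1$, and the right one takes its place in its other blocks. In the resulting structure, each slot lies in at most one block of each type, and the slots in a block have distinct positions.

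*The instance.* A record $X=(W,\Lambda)$ consists of a slot and a label. The label set is $\Sigma_1$ for a junction slot and $\Sigma_\tau$ for a remaining slot of a cloud $(\tau,q)$. Let $a$ be the number of records. With probability $1-1/a$, take $W=w_\omega$ for a uniform $\omega$; otherwise take a uniform slot. Given $W$, the label is uniform. The secret is the position of $W$.

Each block containing $W$ has a *view* of the label. If the block belongs to a cloud $(\tau,q)$ and $W$ is a terminal of junction $\omega$, the view is $f_{\tau,\omega}(\Lambda)$. In all other cases it is $\Lambda$. Let $Z_i$ be the block of type $i$ containing $W$, together with its view. If there is no such block, let $Z_i=X$, which imposes no constraint.

For fixed $r$, this instance has polynomial size. The $\varepsilon$-LDP condition says that, for any slots $w,w'$ in a common block and any view $\ell$ of that block,
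$$\mathbb P(y\mid W=w,\text{ view }\ell)\le\mathrm e^\varepsilon\,\mathbb P(y\mid W=w',\text{ view }\ell).\tag{3}$$

*Colourable graphs.* Fix a proper colouring. Let $Y$ be a uniform $r$-tuple of permutations of the three colours, independent of $W$. Applying these permutations to the colouring, one in each coordinate, gives an answer to every question. Let $\Lambda$ be the answer to $q_1(\omega)$ if $W$ is in junction $\omega$, and the answer to $q$ if $W$ is a remaining slot of cloud $(\tau,q)$.

Given $W$, this label is uniform. So $(W,\Lambda)$ has the required law, and the conditional law of $Y$ defines a protocol. For a fixed $Y$, all slots of a block produce the same view. Given a block and its view, $Y$ is therefore uniform on the tuples producing that view, whichever slot $W$ is. The protocol satisfies $0$-LDP, and
$$\mathrm H(X|Y)=\mathrm H(W)\le\ln2+\ln\#\Omega+\frac{\ln a}a\le\ln\#\Omega+2.\tag{4}$$

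*Graphs far from colourable.* Let $Q$ be any $\varepsilon$-LDP protocol. Take $\omega\in\Omega$ and $\Lambda\in\Sigma_1$ independent and uniform, and let $Y\sim Q(\cdot\mid w_\omega,\Lambda)$. Put $\Lambda_\tau=f_{\tau,\omega}(\Lambda)$, which is independent of $\omega$. We claim that
$$\mathrm I(\omega;Y\mid q_\tau,\Lambda_\tau)\le C\qquad(\tau=0,1,2),\tag{5}$$
where $C$ depends on neither $r$ nor the graph.

Fix a cloud $(\tau,q)$ and a view $\ell\in\Sigma_\tau$. To each slot $w$ of the original lift we attach an output distribution $P_w$. It is $Q(\cdot\mid w,\ell)$ if $w$ is not a port, and $\mathbb P(\cdot\mid\omega,\Lambda_\tau=\ell)$ if $w$ is port $\omega$.

By (3), for each label the output probabilities at $w_\omega$ and at a terminal of its junction differ by a factor of at most $\mathrm e^{\varepsilon\Delta}$. This remains true after averaging over $f_{\tau,\omega}^{-1}(\ell)$. Hence, for neighbours $w,w'$ in the lift, $P_w(y)$ and $P_{w'}(y)$ differ by a factor of at most $\mathrm e^\varepsilon$, times $\mathrm e^{\varepsilon\Delta}$ for each port among $w,w'$. A shortest path of length $d$ contains at most $d/M+1$ ports, so
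$$P_w(y)\le\mathrm e^{2\varepsilon\Delta}\,\mathrm e^{\varepsilon'd(w,w')}P_{w'}(y).$$

Let $\bar P$ be the mean of $P_w$ over all slots, and put $g_y(w)=P_w(y)/\bar P(y)$ whenever $\bar P(y)>0$. The ports make up a fraction $1/(cM_0)$ of the slots. Therefore
$$\mathrm I(\omega;Y\mid q_\tau=q,\Lambda_\tau=\ell)\le\operatorname*{mean}_{w\text{ a port}}\mathrm D(P_w\|\bar P)\le cM_0\sum_y\bar P(y)\operatorname*{mean}_w\big(g_y\ln_+g_y\big).$$
Lemma 6 bounds the right-hand side, which proves (5).

Now let the provers share a sample of $Y$ drawn independently of $\omega$. Let prover $\tau\in\{1,2\}$ answer according to $\mathbb P(\Lambda_\tau\mid q_\tau,Y)$, using private randomness. Call the resulting law of $(Y,\omega,\Lambda_1,\Lambda_2)$ $P'$, and call the original law $P$. The provers win with probability $1$ under $P$, and with probability at most $\mathrm e^{-\gamma r}$ under $P'$. By data processing and the chain rule,
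$$\gamma r\le\mathrm D(P\|P')=\mathrm I(\omega;Y)+\sum_{\tau=1}^2\mathrm I(\Lambda_\tau;\omega\mid q_\tau,Y)+\mathrm I(\Lambda_1;\Lambda_2\mid\omega,Y).$$
The first term is at most $C$, by (5) with $\tau=0$. Since $\Lambda_\tau$ is independent of $\omega$, each middle term satisfies
$$\mathrm I(\Lambda_\tau;\omega\mid q_\tau,Y)\le\mathrm I(\Lambda_\tau,Y;\omega\mid q_\tau)=\mathrm I(\omega;Y\mid q_\tau,\Lambda_\tau)\le C.$$
The last term is at most $\mathrm H(\Lambda\mid\omega,Y)$. It follows that
$$\mathrm H(\omega,\Lambda\mid Y)=\ln\#\Omega-\mathrm I(\omega;Y)+\mathrm H(\Lambda\mid\omega,Y)\ge\ln\#\Omega+\gamma r-4C.$$

In the actual instance, $X$ is drawn in this way with probability $1-1/a$. Conditioning on that choice and using $(\ln a)/a\le1$, we find that the loss of $Q$ satisfies
$$\mathrm H(X|Y)\ge\ln\#\Omega+\gamma r-4C-1.\tag{6}$$

For a large enough constant $r$, the gap between (4) and (6) exceeds $2C_1+1$. An approximation algorithm would then distinguish the two kinds of graphs with bounded error, which proves the claim for LDP.

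For LIP with $\varepsilon<\varepsilon^*/2$, use the construction for $2\varepsilon$. The protocol in (4) satisfies $\varepsilon$-LIP, and every $\varepsilon$-LIP protocol satisfies $2\varepsilon$-LDP and hence (6). ∎
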